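# A Single Crossing Point Between Non-Degraded Parallel Gaussian Channels, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bustin, Payaró, Palomar and Shamai proved a "single crossing point" property for the MMSE matrix along degraded paths of parallel Gaussian channels. This paper examines how far degradedness can be removed. We join any two nonsingular parallel channels by interpolating the $\kappa$-th powers of their noise variances. If the input covariance is dominated by that of the Gaussian reference, the weighted trace of the MMSE difference is non-decreasing whenever $\kappa\ge 2\,\mathsf{snr}/(1+\mathsf{snr})$, so $\kappa=2$ always suffices. Examples show that this bound is within a factor of two of the best possible at every SNR. For $\kappa=1$ and unrestricted SNR there can be arbitrarily many crossings.

As an application, we consider a compound broadcast channel in which the strong user sees an unknown permutation of given noise variances and the weak user sees white noise. We find the capacity region under a white covariance constraint when the weak user's variance is at least the cubic mean of the strong user's variances. Degradedness requires their maximum. For two subchannels the sufficient condition tends to the arithmetic mean at low SNR, which is sharp.

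## I. Introduction

The I-MMSE relationship [1], [2] expresses the derivative of the mutual information of a Gaussian channel through the minimum mean-square error (MMSE). It turns comparisons of estimation errors into comparisons of information. One such comparison is the scalar "single crossing point" property [3], which gives a short converse for the Gaussian broadcast channel (BC).

Bustin, Payaró, Palomar and Shamai [4], [5] studied the parallel channel
$$Y=HX+N,$$
where $H$ is diagonal, $N$ is standard Gaussian, and the components of $X$ may be dependent. They asked which scalar function of the MMSE matrix has a single crossing point, and along which path of channel matrices. Their answer was each eigenvalue of $Q(t)$, the difference between the MMSE matrices of a Gaussian input and of $X$, along any path on which no gain decreases. Such a path exists only between *degraded* channels.

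The restriction enters through their lower bound on $Q'(t)$ [4, Lemma 3], which applies Jensen's inequality to each subchannel. When one gain rises and another falls, these inequalities point in opposite directions. Payaró and Palomar [6], [7] showed that mutual information is concave in the squared gains, in every direction. This does not control the *difference* between the mutual informations of two inputs, which is what a converse needs.

The Gaussian compound BC results of [5], [8]–[10] likewise assume that every weak receiver is degraded with respect to every strong one. For non-degraded compound channels, [11] gives a capacity result for a discrete class and bounds for a Gaussian class.

We answer the two questions of [4] for channels that are not ordered.

- If $C_X\preceq C_G$, the trace that appears in the I-MMSE relationship has a single crossing point along an explicit path between any two nonsingular parallel channels (Theorem 1).
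- The exponent that defines this path cannot be lowered by more than a factor of two. Linear interpolation of the noise variances allows any number of crossings (Theorem 2).
- Gaussian superposition coding is optimal for a class of non-degraded compound BCs (Theorems 3 and 4). For two subchannels the condition is sharp in the low-SNR limit, and its low-SNR form fails at high SNR (Theorem 5).

We do not determine the best exponents at a fixed positive SNR.

Section II fixes notation, and Section III presents the path and two tools. Section IV proves the crossing property, and Section V gives the examples that limit it. Section VI derives the consequences for mutual information, which Section VII applies to the BC.

## II. Definitions

Logarithms are natural. Let $R(t)$ be a smooth path of positive definite diagonal $n\times n$ matrices. The input $X$ has finite second moments and covariance $C_X$. The reference input $X_G$ is Gaussian with covariance $C_G\succ0$. Let $E(t)$ and $E_G(t)$ be their MMSE matrices over the channel $R(t)$. As in [4], put
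$$Q(t)=E_G(t)-E(t),\qquad B(t)=R(t)R'(t).$$
The information gap is
$$\Delta(t)=I(X_G;R(t)X_G+N)-I(X;R(t)X+N).$$
By the I-MMSE relationship [2],
$$q(t):=\operatorname{tr}\{B(t)Q(t)\}=\Delta'(t).\tag{1}$$
We say that $q$ has the *single crossing property* if there are no $t<t'$ with $q(t)>0>q(t')$.

It is convenient to write the output as $X+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and
$$\Sigma=R^{-2}=\operatorname{diag}(\sigma_1,\dots,\sigma_n).$$
Throughout, $\sigma_i$ denotes a noise *variance*. Define
$$W=(C_G+\Sigma)^{-1},\qquad D(t)=D\big(P_{X+Z}\,\|\,\mathcal N(\mathbb EX,C_G+\Sigma)\big).$$
Integrating the Gaussian log-density gives
$$\Delta=D+\tfrac12\operatorname{tr}\{(C_G-C_X)W\}.\tag{2}$$

## III. Preliminaries

Let $H_0,H_1\succ0$ be diagonal. For $\kappa>0$, the *path of order $\kappa$* is
$$R(t)=\big((1-t)H_0^{-2\kappa}+tH_1^{-2\kappa}\big)^{-1/(2\kappa)},\qquad 0\le t\le1.$$
Thus $\Sigma^\kappa$ is affine in $t$, and
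$$\Sigma''=(1-\kappa)\Sigma'\Sigma^{-1}\Sigma'.\tag{3}$$
If $H_0$ and $H_1$ are incomparable, no interior point of this path is degraded with respect to either endpoint.

Let $\bar H$ be the entrywise maximum of $H_0$ and $H_1$, and set
$$\mathsf{snr}=\lambda_{\max}(\bar HC_G\bar H).$$
Then $C_G\preceq\mathsf{snr}\,\Sigma(t)$ along the whole path.

In the next two lemmas $X$ is bounded, $f$ is the density of $X+Z$, and expectations are under $f$. This density has Gaussian tails, and all derivatives of $\log f$ grow at most linearly. Integration by parts therefore produces no boundary terms. The Fisher information matrix is
$$J=\mathbb E\{\nabla\log f\,\nabla\log f^{T}\}=-\mathbb E\,\nabla^2\log f.$$

**Lemma 1** ([6, eqs. (21), (22), (24)]). *The entropy $h=h(X+Z)$ satisfies*
$$\frac{\partial h}{\partial\sigma_i}=\frac12J_{ii},\qquad \frac{\partial^2h}{\partial\sigma_i\partial\sigma_j}=-\frac12\mathbb E(\partial_i\partial_j\log f)^2.$$
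*Moreover,*
$$\nabla^2\log f(y)=\Sigma^{-1}\operatorname{Cov}(X\mid X+Z=y)\,\Sigma^{-1}-\Sigma^{-1}\succeq-\Sigma^{-1}.\tag{4}$$

The next lemma combines two classical facts. One is the integrated Bochner identity for a weighted measure (see [13] for gradient fields). The other is (4), the Euclidean case of Hamilton's matrix Harnack estimate [14]. We will apply it to a field that is not a gradient.

**Lemma 2.** *Let $V$ be a smooth vector field which, together with its derivatives, grows at most polynomially. Then*
$$\mathbb E\operatorname{tr}\{(\nabla V)^2\}\ge-\mathbb E\{V^T\Sigma^{-1}V\}.$$

*Proof.* Put $\delta=\operatorname{div}V+V\cdot\nabla\log f$, so that $f\delta=\operatorname{div}(fV)$. Integrating by parts,
$$\mathbb E\delta^2=-\mathbb E\{V\cdot\nabla\delta\}=-\sum_{i,j}\mathbb E\big\{V_i(\partial_j+\partial_j\log f)\partial_iV_j\big\}-\mathbb E\{V^T(\nabla^2\log f)V\}.$$
A second integration by parts turns the first term on the right into $\sum_{i,j}\mathbb E\{\partial_jV_i\,\partial_iV_j\}=\mathbb E\operatorname{tr}\{(\nabla V)^2\}$. Now use $\mathbb E\delta^2\ge0$ and (4). ∎

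## IV. Single Crossing Point for the Trace

We first give a lower bound that makes no assumption on the signs of the entries of $B(t)$. For any smooth diagonal path, let
$$\Lambda=\Sigma'(2W-\Sigma^{-1})\Sigma'-\Sigma''.$$
Differentiating $W$ twice gives
$$W''=W(2\Sigma'W\Sigma'-\Sigma'')W=W(\Lambda+\Sigma'\Sigma^{-1}\Sigma')W.\tag{5}$$

**Lemma 3.** *Let $X$ be bounded. Put $\xi(y)=\nabla\log f(y)+W(y-\mathbb EX)$, $\Psi=\nabla\xi$ and $K=\mathbb E\{\xi\xi^T\}$. Then*
$$2D''=\mathbb E\operatorname{tr}\{(\Sigma'\Psi)^2\}+\operatorname{tr}\{(2\Sigma'W\Sigma'-\Sigma'')K\}\ \ge\ \operatorname{tr}\{\Lambda K\}.\tag{6}$$

*Proof.* We have $\Delta=\frac12\log|2\pi e(C_G+\Sigma)|-h(X+Z)$. By Lemma 1,
$$2\Delta''=\operatorname{tr}\{\Sigma''(W-J)\}-\operatorname{tr}\{(\Sigma'W)^2\}+\mathbb E\operatorname{tr}\{(\Sigma'\nabla^2\log f)^2\}.$$
Substituting $\nabla^2\log f=\Psi-W$ and $\mathbb E\Psi=W-J$ gives
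$$2\Delta''=\mathbb E\operatorname{tr}\{(\Sigma'\Psi)^2\}+\operatorname{tr}\{(2\Sigma'W\Sigma'-\Sigma'')(J-W)\}.$$
Since $\mathbb E\{\nabla\log f\,(y-\mathbb EX)^T\}=-I$,
$$K=J-2W+W(C_X+\Sigma)W=J-W-W(C_G-C_X)W.$$
The equality in (6) now follows from (2) and (5).

For the inequality, apply Lemma 2 to $V=\Sigma'\xi$, whose Jacobian is $\Sigma'\Psi$. It gives
$$\mathbb E\operatorname{tr}\{(\Sigma'\Psi)^2\}\ge-\operatorname{tr}\{\Sigma'\Sigma^{-1}\Sigma'K\}.\qquad∎$$

**Corollary 1.** *If $\Lambda(t)\succeq0$ along a path, then $D(t)$ is convex for every input with finite second moments.*

*Proof.* For bounded inputs this follows from (6), since $K\succeq0$. In general, truncate $X$ to $X\mathbf 1\{\|X\|\le L\}$ and let $L\to\infty$. The first two moments converge. Lower semicontinuity of mutual information gives $\liminf h\ge h(X+Z)$ for the output entropies. Lower semicontinuity of the divergence from a fixed Gaussian gives $\limsup h\le h(X+Z)$. Hence $D$ is a pointwise limit of convex functions. ∎

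We can now state the crossing property.

**Theorem 1.** *Let $H_0,H_1\succ0$ be any diagonal matrices, and let $C_X\preceq C_G$. Along the path of order*
$$\kappa\ge\frac{2\,\mathsf{snr}}{1+\mathsf{snr}},$$
*the function $\operatorname{tr}\{B(t)Q(t)\}$ is non-decreasing, and so has the single crossing property. In particular, this holds for $\kappa=2$ at every SNR and in every dimension.*

*Proof.* We have $W\succeq\Sigma^{-1}/(1+\mathsf{snr})$. By (3),
$$\Lambda=\Sigma'\big(2W-(2-\kappa)\Sigma^{-1}\big)\Sigma'\succeq\Big(\kappa-\frac{2\,\mathsf{snr}}{1+\mathsf{snr}}\Big)\Sigma'\Sigma^{-1}\Sigma'\succeq0.$$
So $D$ is convex by Corollary 1, and $W''\succeq0$ by (5). Both terms in (2) are therefore convex, and (1) completes the proof. ∎

*Remark 1.* The covariance assumption cannot be dropped. Take $n=2$, $C_G=I$, $X\sim\mathcal N(0,(1+\varepsilon)I)$, and distinct endpoints that differ by exchanging the two gains. Then $\Delta=-\frac\varepsilon2\operatorname{tr}W+O(\varepsilon^2)$, and $\operatorname{tr}W$ is strictly convex by (5). For small $\varepsilon$ we get $\Delta(\frac12)>\Delta(0)=\Delta(1)$, so $q$ passes from positive to negative.

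## V. Lower Bounds on the Order of the Path

A smaller order gives a path with larger gains, and hence a stronger statement. To see how far the order can be lowered, we use small perturbations of Gaussian inputs, in the spirit of Abbe and Zheng [15]. The first construction also uses the standard device of placing a periodic density under a wide Gaussian envelope.

**Lemma 4.** *Let $n=2$, $\sigma_1(t)=\sigma_1(0)+b_1t$ and $\sigma_2(t)=\sigma_2(0)-b_2t$, where $b_1,b_2>0$ and both variances are positive on $[0,1]$. Fix real numbers $t_1<\dots<t_{2m-1}$ and a finite set $T\subset[0,1]$ that avoids them. There are centered inputs $X_L$, with $C_{X_L}/L^2\to I$ as $L\to\infty$, for which the following hold whenever $C_G/L^2\to I$.*

1. *$\Delta(t)$ converges to a limit $e(t)\ge0$. For some constant $c$, the sign of $e(t)-c$ on $T$ is that of $-\prod_j(t-t_j)$.*
2. *Over a channel whose noise variances are at least $L^2/2$, the information gap tends to zero.*

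*Proof.* Write $z_i=x_i/\sqrt{b_i}$ and $k_j=2^j$. For positive $\alpha_j,\beta_j$, put
$$v=\sum_{j=1}^m\alpha_j\cos(k_jz_1)\cos(k_jz_2),\qquad w_t=\sum_{j=1}^m\beta_je^{-2k_j^2t}\cos(2k_jz_1).$$
In the coordinates $z$, the sum of the noise variances does not depend on $t$. Convolution with $\mathcal N(0,\Sigma(t))$ therefore multiplies each term of $v$ by a constant. It multiplies $\cos(2k_jz_1)$ by a constant times $e^{-2k_j^2t}$. Dividing by these constants, we obtain an even trigonometric polynomial $\psi$ of mean one with
$$\psi_t:=\psi*\mathcal N(0,\Sigma(t))=1+av+a^2w_t.$$
It is positive for small $a>0$.

Let $\langle\cdot\rangle$ denote the average over a period, and set $e(t)=\langle\psi_t\log\psi_t\rangle\ge0$. Use $\langle vw_t\rangle=0$ and
$$(1+x)\log(1+x)=x+\tfrac12x^2-\tfrac16x^3+\tfrac1{12}x^4+O(x^5).$$
This gives $e(t)=c+\frac12a^4S(t)+O(a^5)$, where $c$ does not depend on $t$ and
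$$S(t)=\langle w_t^2\rangle-\langle v^2w_t\rangle=\sum_{j=1}^m\Big(-\frac{\alpha_j^2\beta_j}{8}e^{-2k_j^2t}+\frac{\beta_j^2}{2}e^{-4k_j^2t}\Big).$$

The exponents satisfy $2k_1^2<4k_1^2<2k_2^2<\cdots$. Some nonzero combination of these $2m$ powers of $e^{-t}$ vanishes at $t_1,\dots,t_{2m-1}$. By Descartes' rule of signs, its coefficients are nonzero and alternate, these zeros are simple, and there are no others. Normalize its first coefficient to be negative. It then equals $S$ for suitable $\alpha_j,\beta_j>0$, and has the sign of $-\prod_j(t-t_j)$. Fix $a$ so small that $e-c$ has this sign on $T$.

Let $X_L$ have density $\psi/c_L$ with respect to $\mathcal N(0,L^2I)$, where $c_L$ normalizes. By the Riemann–Lebesgue lemma, $c_L\to1$ and $C_{X_L}/L^2\to I$. Put $A=L^2(L^2I+\Sigma)^{-1}$. The density of $X_L+Z$ with respect to $\mathcal N(0,L^2I+\Sigma)$ is
$$c_L^{-1}\big(\psi*\mathcal N(0,A\Sigma)\big)(Ay).\tag{7}$$
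The corresponding divergence differs from $\Delta$ by $o(1)$, because $C_G/L^2$ and $C_{X_L}/L^2$ both tend to $I$.

For $\Sigma=\Sigma(t)$, the periodic function in (7) tends uniformly to $\psi_t$. Under the Gaussian law, $Ay$ becomes uniformly distributed modulo the periods. Hence the divergence tends to $e(t)$. If instead $\Sigma\succeq L^2I/2$, then (7) tends uniformly to one. ∎

**Theorem 2.**

*(a) Let $s>0$ and $0<\kappa<s/(1+s)$. There are two channels with $n=2$ and $\mathsf{snr}\le s$, and an input with $C_X=C_G=I$, for which the single crossing property fails along the path of order $\kappa$.*

*(b) Let $H_0,H_1\succ0$ be any incomparable diagonal matrices, and let $M\ge1$. There is an input, with $C_G=C_X$, for which $q$ changes sign at least $M$ times along the path of order $1$. The same input does so for all orders sufficiently close to $1$.*

*Proof.* (a) Write $u=1/(1+\sigma)$ and $\nu=\sigma^\kappa$. Choose $\sigma>1/s$ with $u>\kappa$. We have
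$$-\frac{d\log u}{d\nu}=\frac{\sigma}{\kappa\nu(1+\sigma)}.$$
The derivative of the logarithm of this expression with respect to $\log\nu$ is $u/\kappa-1>0$. Thus $\log u$ is strictly concave in $\nu$ near the chosen point.

Take endpoints with $\Sigma^\kappa=\operatorname{diag}(\nu\pm\eta,\nu\mp\eta)$ and small $\eta$. Then $\mathsf{snr}\le s$, and $u_1u_2$ is strictly larger at $t=\frac12$ than at $t=0,1$.

Let $g$ be bounded and even, with mean zero under $\mathcal N(0,1)$. Let $X$ have density $1+\varepsilon g(x_1)g(x_2)$ with respect to $\mathcal N(0,I)$. Then $X$ is centered and $C_X=I$. Put $T_ug(y)=\mathbb E\,g(\sqrt u\,y+\sqrt{1-u}\,N)$. The standardized output has relative density $1+\varepsilon\,T_{u_1}g(y_1)\,T_{u_2}g(y_2)$, so
$$\Delta=\tfrac12\varepsilon^2\|T_{u_1}g\|^2\|T_{u_2}g\|^2+O(\varepsilon^3),$$
with norms in $L^2(\mathcal N(0,1))$.

The operator $T_u$ is a contraction and maps $x^2-1$ to $u(x^2-1)$. If $g$ is close to $x^2-1$ in $L^2$, the product of squared norms is close to $4(u_1u_2)^2$. For such $g$ and small $\varepsilon$, we obtain $\Delta(\frac12)>\Delta(0)=\Delta(1)$. By (1), $q$ passes from positive to negative.

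(b) Since the endpoints are incomparable, one noise variance increases and another decreases. Use Lemma 4 on these two coordinates, and independent Gaussians on the others. Place all the $t_j$ in $(0,1)$, and let $T$ contain one point from each of the $2m$ intervals that they determine.

For large $L$, the increments of $\Delta$ between consecutive points of $T$ alternate in sign. By the mean value theorem, $q$ changes sign at least $2m-2$ times. These finitely many strict inequalities persist under small changes of $\kappa$. ∎

## VI. Connecting to the Mutual Information

Theorem 1 gives an extremal inequality for channels with no ordering among them. Write $\Delta[H]$ for the information gap over the channel $H$.

**Corollary 2.** *Let $C_X\preceq C_G$, let $H_1,\dots,H_k\succ0$ be diagonal, and let $H^{-4}=\sum_j\lambda_jH_j^{-4}$ for a probability vector $\lambda$. Then*
$$0\le\Delta[H]\le\sum_j\lambda_j\Delta[H_j].$$

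*Proof.* The first inequality is the Gaussian maximum entropy property. By Theorem 1 with $\kappa=2$, the gap is jointly convex in $(\sigma_1^2,\dots,\sigma_n^2)$, which gives the second. ∎

The inequality does not depend on the dimension, so it applies to blocks of channel uses. For an i.i.d. reference, the trace in (2) involves only the time-averaged input covariance, so only this average must be dominated by $C_G$. Under that constraint, a code sequence that attains the Gaussian mutual information per symbol on each $H_j$ also attains it on $H$.

A BC converse needs more, because the reference power is chosen to match a mutual information and need not dominate the input covariance. We obtain such a comparison by applying Corollary 1 conditionally on weaker observations.

Let $n\ge2$. Let $X=(X_1,\dots,X_n)$ be bounded, with $X_i\in\mathbb R^\ell$, and let $U$ take finitely many values. For a permutation $\pi$, let $Z_\pi$ be Gaussian noise, independent of $(U,X)$, with covariance $\operatorname{diag}(\sigma_{\pi(i)}I_\ell)$. Define
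$$\mathcal I(\sigma)=\frac1{\ell\,n!}\sum_\pi I(X;X+Z_\pi\mid U),\qquad M_\kappa(\sigma)=\Big(\frac1n\sum_{i=1}^n\sigma_i^\kappa\Big)^{1/\kappa},$$
and, for $0<\theta\le1$,
$$\kappa_2(\theta)=1+2\theta,\qquad \kappa_n(\theta)=2+\theta\quad(n\ge3).$$

**Theorem 3.** *Let $p>0$ satisfy $p/(p+\sigma_i)\le\theta$ for $i=1,\dots,n$, and let $\sigma_0\ge M_{\kappa_n(\theta)}(\sigma)$. Then*
$$\mathcal I(\sigma_0,\dots,\sigma_0)\le\frac n2\log\Big(1+\frac p{\sigma_0}\Big)\quad\Longrightarrow\quad \mathcal I(\sigma)\le\frac12\sum_{i=1}^n\log\Big(1+\frac p{\sigma_i}\Big).$$

*Proof.* Rescale so that $p=1$. Permute the blocks of $X$ uniformly at random and include the permutation in $U$. For $u\in(0,1)^n$, put $\gamma(s)=s/(1-s)$ and $\gamma_i=\gamma(u_i)$. Let $Y_u$ be the output with noise variance $1/\gamma_i$ on block $i$, and define
$$F(u)=\frac\ell2\sum_i\log(1+\gamma_i)-I(X;Y_u\mid U),\qquad \phi(u)=\frac{F(u)}{\sum_iu_i}.$$
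The function $F$ is smooth and symmetric, and tends to zero as $u\to0$. Write $F_i=\partial F/\partial u_i$ and $G(s)=F_1(s\mathbf 1)$. It suffices to show that $\phi$ at the variances $\sigma$ is at least $\phi$ at the variances $\sigma_0\mathbf 1$.

*Step 1: each $F_i$ is non-decreasing in every coordinate.* Apply Lemma 3 conditionally on $U$, with $C_G=I$, so that $W=\operatorname{diag}(u_iI_\ell)$. If $u$ is affine in $t$, then $W''=0$. By (2), (5) and the equality in (6),
$$\frac{\partial^2F}{\partial u_i\partial u_j}=\frac{\mathbb E\|\Psi_{ij}\|_{\mathrm F}^2}{2u_i^2u_j^2}\ge0,$$
where $\Psi_{ij}$ is the $(i,j)$ block of $\Psi$. This step is a form of the degraded crossing property of [4], [5].

*Step 2: if $s<\min_iu_i$ and $u_1>u_n$, then*
$$\big(\gamma_1-\gamma(s)\big)\big(F_1(u)-G(s)\big)\ge\big(\gamma_n-\gamma(s)\big)\big(F_n(u)-G(s)\big).\tag{8}$$
Observing $Y_u$ is equivalent to observing $Y_{s\mathbf 1}$ together with a second output, whose independent noise has variances $\tau_i=1/(\gamma_i-\gamma(s))$. Condition on $(U,Y_{s\mathbf 1})$ and use the reference covariance $cI$, where $c=1-s$. By the chain rule, the mean information gap for the second output is $F(u)-F(s\mathbf 1)$.

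Let $m$ be the total MMSE of one block given $(U,Y_{s\mathbf 1})$. It is the same for every block. Direct calculation and the I-MMSE relationship give
$$\frac1{c+\tau_i}=\frac{u_i-s}{c^2},\qquad G(s)=\frac{\ell c-m}{2c^2}.$$
By (2), the mean conditional divergence is therefore
$$\bar D(u)=F(u)-F(s\mathbf 1)-G(s)\sum_i(u_i-s).$$

Introduce coordinates $\omega_i=\omega(\tau_i)$, where $\omega'(\tau)=-\tau/(c+\tau)^2$. Since
$$\frac{\omega''}{\omega'}=\frac1\tau-\frac2{c+\tau},$$
every path that is affine in these coordinates has $\Lambda=0$. By Corollary 1, $\bar D$ is convex in $(\omega_1,\dots,\omega_n)$. It is also symmetric, and $\omega_1>\omega_n$. Hence $\partial\bar D/\partial\omega_1\ge\partial\bar D/\partial\omega_n$. Since $du_i/d\omega_i=c^2/\tau_i$, this is (8).

*Step 3: comparison of the extreme coordinates.* Suppose that $u_1=\max_iu_i>u_n=\min_iu_i$. Put
$$\bar u=\frac1n\sum_iu_i,\qquad x=\frac{\gamma_1}{\gamma_n}-1,\qquad d=\big(F_n(u)-F_1(u)\big)_+.$$
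For $0<s<u_n$, Step 1 gives $F_1(u)\ge G(s)$. Together with (8), this yields
$$(\gamma_1-\gamma_n)\big(F_1(u)-G(s)\big)\ge\big(\gamma_n-\gamma(s)\big)d.$$
Since $\gamma$ is convex and $\gamma(0)=0$, integration gives
$$\int_0^{u_n}\big(F_1(u)-G(s)\big)\,ds\ge\frac{u_nd}{2x}.$$

Next, integrate $F$ along $u\wedge s=(\min(u_i,s))_i$. By symmetry, all the moving coordinates have the same partial derivative. Thus
$$n\bar uF_1(u)-F(u)=\int_0^{u_1}\#\{i:u_i>s\}\,\big(F_1(u)-F_1(u\wedge s)\big)\,ds\ge\frac{nu_nd}{2x}.$$
The inequality discards the range $s>u_n$, where the integrand is nonnegative by Step 1. Hence $F_1-\phi\ge u_nd/(2x\bar u)$. Since $\partial_i\phi=(F_i-\phi)/(n\bar u)$ and $F_n\le F_1+d$, we obtain
$$\partial_1\phi\ge0,\qquad \partial_n\phi\le\Big(1+\frac{2x\bar u}{u_n}\Big)\partial_1\phi.\tag{9}$$

*Step 4: equalizing the noise variances.* Put $\kappa=\kappa_n(\theta)$ and start from $\nu_i=\sigma_i^\kappa$. Raise the smallest $\nu_i$'s together at total rate one, and lower the largest together at total rate one. After finitely many merges, all variances equal $M_\kappa(\sigma)$. The bound $\max_iu_i\le\theta$ holds throughout.

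We have $du/d\nu=-u^2\gamma^{\kappa-1}/\kappa$, and tied coordinates have equal partial derivatives. The derivative of $\phi$ along this path is thus
$$\frac1\kappa\big(u_n^2\gamma_n^{\kappa-1}\partial_n\phi-u_1^2\gamma_1^{\kappa-1}\partial_1\phi\big).$$
Write $r=u_1/u_n$, so that $1\le r\le1+x$. By (9), this derivative is nonpositive provided that
$$r^2(1+x)^{\kappa-1}\ge1+2x\bar u/u_n.\tag{10}$$
Since $d\log(1+\gamma)/d\log\gamma=u\le\theta$,
$$(1+x)^\theta\ge\frac{1+\gamma_1}{1+\gamma_n}=\frac{1+x}{r}.$$
For $n=2$, the left side of (10) is therefore at least $(1+x)^2\ge1+(1+r)x$, which equals the right side. For $n\ge3$, it is at least $r(1+x)^2\ge1+2rx$, which suffices because $\bar u\le u_1$.

So equalizing the variances does not increase $\phi$. Finally, $\phi(s\mathbf 1)=s^{-1}\int_0^sG$ is non-decreasing in $s$ by Step 1. Raising the common variance to $\sigma_0$ does not increase $\phi$ either. ∎

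*Remark 2.* Step 1 alone gives nothing beyond degradedness. The function $\prod_i(u_i-a)_+^2$ is symmetric and has a non-decreasing gradient. It vanishes when any coordinate equals $a$, yet it is positive at $s\mathbf 1$ for every $s>a$.

## VII. Application: A Non-Degraded Compound Parallel Gaussian BC

Consider the channel
$$Y_0=X+Z_0,\qquad Y_\pi=X+Z_\pi,$$
where $Z_0\sim\mathcal N(0,\sigma_0I_n)$ and $Z_\pi\sim\mathcal N(0,\operatorname{diag}(\sigma_{\pi(i)}))$ are i.i.d. over time. User 1 observes $Y_0$. User 2 observes $Y_\pi$ for an arbitrary fixed permutation $\pi$, known to the receiver but not to the transmitter. Its link is the permuted parallel channel of [12].

The users receive independent messages, and the time average of $\mathbb E\{XX^T\}$ is at most $PI$. The channel is degraded, and covered by [5] and [8], exactly when $\sigma_0\ge\max_{i\ge1}\sigma_i$.

Let $\mathcal G$ be the union over $0\le p\le P$ of the nonnegative rate pairs satisfying
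$$R_1\le r_1(p):=\frac n2\log\frac{P+\sigma_0}{p+\sigma_0},\qquad R_2\le r_2(p):=\frac12\sum_{i=1}^n\log\Big(1+\frac p{\sigma_i}\Big).$$

**Theorem 4.** *Let $\theta=P/(P+\min_{i\ge1}\sigma_i)$. If $\sigma_0\ge M_{\kappa_n(\theta)}(\sigma)$, the capacity region is $\mathcal G$. In particular, this holds at every power if*
$$\sigma_0^3\ge\frac1n\sum_{i=1}^n\sigma_i^3.$$

*Proof.* For achievability, use superposition coding [16] with Gaussian layers of covariances $(P-p)I$ and $pI$. The function $\sigma\mapsto\log\frac{P+\sigma}{p+\sigma}$ is convex and non-increasing, and $\sigma_0\ge M_1(\sigma)$. Hence
$$\frac12\sum_{i=1}^n\log\frac{P+\sigma_i}{p+\sigma_i}\ge r_1(p),\tag{11}$$
and user 2 can decode the first layer in every state.

For the converse, take a code of length $\ell$ and let $U$ be the message of user 1. The input is bounded, since there are finitely many codewords. We have
$$I(X;Y_0\mid U)\le I(X;Y_0)\le\frac{\ell n}2\log(1+P/\sigma_0).$$
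So there is $p\in[0,P]$ with $I(X;Y_0\mid U)=\frac{\ell n}2\log(1+p/\sigma_0)$. By Fano's inequality,
$$\ell R_1\le I(X;Y_0)-I(X;Y_0\mid U)+o(\ell)\le\ell\,r_1(p)+o(\ell).$$
Similarly, $\ell R_2\le I(X;Y_\pi\mid U)+o(\ell)$ for every $\pi$. Averaging over $\pi$ and applying Theorem 3 gives $R_2\le r_2(p)+o(1)$. If $p=0$, apply that theorem with arbitrarily small positive powers. Since $\mathcal G$ is closed, the converse follows.

The last assertion holds because $\kappa_n(\theta)\le3$. ∎

This converse has to use the states jointly. Suppose that $\sigma_0<\max_i\sigma_i$ and that the transmitter knew $\pi$. Assigning each subchannel to its better user would give a sum rate above $r_2(P)$. By (11), no point of $\mathcal G$ has such a sum rate.

For $n=2$, the condition in Theorem 4 tends to $\sigma_0\ge(\sigma_1+\sigma_2)/2$ as $P\to0$. The last theorem shows that this limit cannot be lowered, and that it does not suffice at all powers.

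**Theorem 5.** *Let $n=2$ and $\sigma_1\ne\sigma_2$. A rate pair outside $\mathcal G$ is achievable in each of the following cases:*

*(a) $\sqrt{\sigma_1\sigma_2}\le\sigma_0<(\sigma_1+\sigma_2)/2$, for every $P>0$;*

*(b) $\sigma_0=(\sigma_1+\sigma_2)/2$, for all sufficiently large $P$.*

*Proof.* (a) Here $(1+P/\sigma_1)(1+P/\sigma_2)>(1+P/\sigma_0)^2$. Thus (11) holds strictly at some small $p=p_0\in(0,P)$. Keep the total covariance $PI$, and give the second layer the covariance
$$\begin{pmatrix}p&\rho\\ \rho&p\end{pmatrix},\qquad (p+\sigma_0)^2-\rho^2=(p_0+\sigma_0)^2.$$
For small $\rho\ne0$, this matrix lies between $0$ and $PI$, and $p>p_0$. User 1 keeps the rate $r_1(p_0)$, and user 2 can still decode the first layer.

In both states, the rate of user 2 is
$$\frac12\log\frac{(p+\sigma_1)(p+\sigma_2)-\rho^2}{\sigma_1\sigma_2}=\frac12\log\frac{(p_0+\sigma_1)(p_0+\sigma_2)+(p-p_0)(\sigma_1+\sigma_2-2\sigma_0)}{\sigma_1\sigma_2}.$$
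This exceeds $r_2(p_0)$, so the pair lies outside $\mathcal G$.

(b) The two states of user 2 are the endpoints of a path of order $1$, and user 1 is its midpoint. Apply Lemma 4 with zeros $-1,\frac14,\frac34$ and $T=\{0,\frac12,1\}$. It gives
$$e(\tfrac12)>\max\{e(0),e(1)\}\ge0.$$
Let $p=\lambda_{\max}(C_{X_L})$ and $P=2p$. As $L$ grows, this covers all large $P$.

Send $X=U+X_L$, where $U\sim\mathcal N(0,pI)$ is independent of $X_L$. The two parts of Lemma 4, with $C_G=pI$, give
$$I(U;Y_0)=r_1(p)+e(\tfrac12)+o(1),$$
$$\min_\pi I(X;Y_\pi\mid U)=r_2(p)-\max\{e(0),e(1)\}+o(1).$$

Fix a large $L$. Use this distribution on a fraction $\lambda$ of the symbols of a superposition code, and the Gaussian layers on the rest. Inequality (11) is strict here, so user 2 can decode the first layer when $\lambda>0$ is small. We obtain an achievable pair with
$$R_1>r_1(p),\qquad R_1+R_2>r_1(p)+r_2(p).$$
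The function $r_1$ is decreasing. The function $r_1+r_2$ is non-decreasing, by convexity of $\sigma\mapsto1/(p+\sigma)$. Hence no point of $\mathcal G$ satisfies both inequalities. ∎
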